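# Full Reachability for Dubins Vehicles under Strong Unsteady Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves full reachability for Dubins vehicles in known currents that vary in space and time and may be much faster than the vehicle. The current is assumed to be bounded, incompressible and Lipschitz in space. Its space-time averages at some fixed scale must be bounded by a fraction $\Delta<1$ of the vehicle speed. We show that every goal pose can then be reached exactly, at every sufficiently late prescribed time, in any dimension $n\ge2$. In the plane, finitely many left and right arcs suffice. With the speed and turning radius normalized to one, and for any $a>1/(1-\Delta)$, the time needed is at most the larger of $a$ times the distance and a delay that is logarithmic in the Lipschitz constant of the current. The factor $1/(1-\Delta)$ is optimal. In the plane we also show that: 1) for every current speed bound $M>1$, the logarithmic delay is unavoidable and no fixed number of path segments gives full reachability, and 2) for $M\ge4$, our coefficient of the logarithm has the optimal order $M^2$. The main tool is an isoperimetric inequality for the reachable set that depends on the current only through its speed bound.

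**Index Terms:** Dubins paths, reachability, unsteady currents, incompressible flows, curvature-constrained vehicles.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $z=(x,e)$ | Pose, consisting of a position and a unit heading vector |
| $w(t,x)$ | Current velocity |
| $M$, $K$ | Speed bound and Lipschitz constant of the current |
| $\lambda$, $\langle w\rangle_Q$ | Averaging scale, and average of $w$ over a space-time cube $Q$ |
| $\mathcal R(t)$, $V(t)$ | Set of poses reachable at time $t$, and its volume |
| $f$, $g$ | Indicator of the reachable set, and its average over headings |
| $\mu$, $m$ | Growth measure of the reachable set, and its projection to space-time |
| $C$, $c$ | Positive constants depending only on $n$ |
| $C'$, $c'$ | Positive constants depending only on $n$, $M$ and the drift bound $\rho$ |

## I. Introduction

### A. Background

A Dubins vehicle moves forward at a constant speed with a bounded turn rate [1]. Its standard paths consist of left arcs ($L$), right arcs ($R$) and straight segments ($S$). In a wind or ocean current, the first question is whether the vehicle has *full reachability*, that is, whether it can travel from any pose to any other.

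For a constant current slower than the vehicle, the answer is yes [4]. Mittal, Song, Gupta and Wettergren [5] showed that $LSL$ and $RSR$ paths are enough if their arcs may turn through angles up to $4\pi$, and that these paths have closed forms. They listed planning under currents that vary in space and time as future work.

### B. The Strong-Current Challenge

Gliders and small aircraft meet eddies, tides and gusts that are faster than they are. No moving frame removes such a current, and the vehicle cannot cancel it. Moreover, the current may change direction many times while the vehicle makes a single turn.

*Example:* Consider a vortex with swirl speed $M>1$ and a very small core. A unit-speed swimmer that can turn instantly leaves it along an outward spiral, in a time that does not depend on the core size. A Dubins vehicle cannot turn fast enough to follow that spiral. Section V-C shows that its escape time tends to infinity as the core shrinks, and so does the number of arcs it needs. Thus, the guarantees known for freely turning swimmers fail for Dubins vehicles, and no fixed list of path types can be used.

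### C. Our Approach

We study the set of all reachable poses, in three stages.

1) **Creating volume.** A family of short maneuvers fills a set of poses whose volume is at least a fixed negative power of $2+K$.

2) **Growing the volume.** The volume increases wherever some headings are reachable and others are not. We prove that the interface between reached and unreached positions always produces a definite amount of such growth, however fine the eddies are.

3) **Overcoming the drift.** We measure the reachable set with a weight that favors headings opposed to the local mean current. The odds that a pose drawn from a fixed distribution is reachable then grow geometrically. The same holds backward from the goal, so the two sets must meet.

### D. Our Contributions

For bounded, incompressible, spatially Lipschitz currents, the paper provides:

- A sufficient condition for reaching a given pose at a prescribed time, in terms of space-time averages of the current (**Theorem 1**).
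- Full reachability, with an optimal leading time cost, whenever these averages are uniformly slower than the vehicle (**Corollary 1**).
- Almost sure full reachability in stationary ergodic currents whose mean is slower than the vehicle. In the plane, the closed-form time of [5] for the mean current is an asymptotic upper bound on the minimum time (**Corollary 2**).
- Planar lower bounds on the delay and on the number of segments (**Theorem 2**). For $M\ge4$, they match the logarithmic term of Theorem 1 up to a constant factor.

These are existence results and time bounds. We do not give a real-time planner.

### E. Organization

Section II reviews earlier work. Section III describes the problem and states the main theorem. Section IV analyzes the reachable set, and Section V proves the theorems. Section VI discusses them, and Section VII concludes. The Appendix proves the lemmas.

## II. Literature Review

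Minimum-time Dubins paths in a constant current slower than the vehicle were studied by McGee et al. [2], Techy and Woolsey [3], and Bakolas and Tsiotras [4]. Later work reduced the cost of computing them [5]–[7]. Caillau et al. [8] studied this model and its extensions for marine navigation. Level-set methods compute reachable sets in strong unsteady flows [9], but do not say in advance whether a goal will be reached.

For strong currents, the closest results concern a swimmer with no turning constraint. Burago, Ivanov and Novikov proved that it can reach every point in a bounded incompressible flow with small mean drift, first for steady flows [10] and then for unsteady ones [11]. If the spatial averages are bounded by $\Delta<1$, their time bound is $a|x_f-x_0|$ plus a constant, for any $a>1/(1-\Delta)$ [11, Corollary 1.3]. Cardaliaguet and Souganidis [12] treated steady ergodic flows, and Feldman [13] treated space-time ergodic flows. Kryzhevich and Stepanov [14] gave another proof for steady flows, using a decaying weight. Burago [15] recently characterized the steady flows that strictly shorten the travel time.

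The volume arguments in this literature rest on the fact that the reachable set gains volume at least at the rate of its perimeter. This fails for a Dubins vehicle, whose control acts only on the heading. Criteria based on Lie brackets and recurrence do allow such controls (see [16] and its references). However, they need smooth autonomous dynamics with a recurrent drift, and they give no time bound. To our knowledge, full reachability of a Dubins vehicle in general strong unsteady currents has not been proved before.

Several ideas below are borrowed. Tracking the volume, passing to a moving frame, and intersecting forward and backward reachable sets come from [10], [11]. Recovering spatial information from velocity moments by solving a divergence equation follows the kinetic Poincaré inequality of Albritton et al. [17]. The $L^1$ form of our inequality is in the spirit of Allard's constancy lemma [18]. Weighted test functions and fluxes appear, for the freely turning swimmer, in [14], [15].

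## III. Problem Description and Solution

### A. Problem Description

Let $n\ge2$, and choose units in which the vehicle speed and the minimum turning radius equal one. A pose is a point $z=(x,e)$ of $Z=\mathbb R^n\times\mathbb S^{n-1}$. A path is *admissible* if $e$ is Lipschitz and, almost everywhere,

$$\dot x=e+w(t,x),\qquad |\dot e|\le1. \tag{1}$$

For $n=2$, write $e=(\cos\theta,\sin\theta)$ and $\dot\theta=u$. Then (1) is the model of [5] with a variable current, and $u=1,0,-1$ give the segments $L,S,R$.

The current is known in advance. Throughout the paper, it satisfies:

**(H1)** $w:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is Borel, $|w|\le M$, and $w$ is Lipschitz in $x$, uniformly on each bounded subset of space-time.

**(H2)** $\operatorname{div}_x w(t,\cdot)=0$ for every $t$.

A *$\lambda$-cube* is a translate of $[0,\lambda]^{1+n}$ in space-time. The objective is to go from a start pose $(x_0,e_0)$ at time $0$ to a goal pose $(x_f,e_f)$ at a prescribed time $T$.

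Let $K$ bound the Lipschitz constant of $w(t,\cdot)$ on the ball $B(x_0,M+2)$ for $0\le t\le1$, and on $B(x_f,M+2)$ for $T-1\le t\le T$. We call $w$ *$K$-Lipschitz* if this bound holds on all of $\mathbb R^n$ at all times.

### B. Solution

**Theorem 1 (Reachability at a prescribed time).** *Let $0\le\rho<1$. There are constants $C_0=C_0(n)$ and $C_1=C_1(n,M,\rho)$ with the following property. Assume (H1) and (H2), let $\lambda\ge1$, and suppose that*

$$T\ \ge\ C_0\,\frac{(1+M)^2}{1-\rho}\,\log(2+K)+C_1\lambda. \tag{2}$$

*Suppose also that*

$$\Big|\langle w\rangle_Q-\frac{x_f-x_0}{T}\Big|\le\rho \tag{3}$$

*for every $\lambda$-cube $Q$ contained in the space-time ball of radius $2(M+2)T$ about $(0,x_0)$. Then, for any headings $e_0$ and $e_f$, an admissible path joins $(x_0,e_0)$ at time $0$ to $(x_f,e_f)$ at time $T$. If $n=2$, the path can be chosen to consist of finitely many $L$ and $R$ arcs.*

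**Remark 1.** Condition (3) says that the required ground velocity differs from each averaged current by less than the vehicle speed. It cannot be relaxed to $\rho=1$, even in still water. The gradient of the current matters only near the two endpoints.

## IV. Reachability Analysis

Fix the start pose. Let $\mathcal R(t)\subset Z$ be the set of poses reached at time $t$. If $n=2$, we count only paths made of finitely many $L$ and $R$ arcs. We use the measure $dz=dx\,de$, where $de$ is the uniform probability on the sphere, and put

$$f(t,z)=\mathbf 1_{\mathcal R(t)}(z),\qquad g(t,x)=\int f\,de,\qquad V(t)=\int g\,dx.$$

The set $\{f=1\}$ is closed if $n\ge3$ and $\sigma$-compact if $n=2$, so $f$ is Borel. All positions in $\mathcal R(t)$ lie within distance $(1+M)t$ of $x_0$.

**Definition 1 (Turn).** A *turn* is a heading law $\dot e=\Omega e$, where $\Omega$ is a constant skew-symmetric matrix of operator norm one. In the plane, the two turns are $L$ and $R$.

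**Remark 2 (Transport).** Following a fixed turn from time $t$ to time $t'\ge t$ defines a homeomorphism of $Z$. It preserves volume, by (H2) and Liouville's theorem. It moves positions by at most $(1+M)(t'-t)$, and it maps $\mathcal R(t)$ into $\mathcal R(t')$. In particular, $V$ is nondecreasing.

### A. The Growth Measure

Define the transport operator $X=\partial_t+(e+w)\cdot\nabla_x$.

**Lemma 1 (Balance law).** *The distribution $\mu=Xf$ is a nonnegative Radon measure on $(0,\infty)\times Z$. Its projection $m$ to space-time satisfies*

$$\Big(\int|f-g|\,de\Big)dx\,dt=2g(1-g)\,dx\,dt\le\pi\,m. \tag{4}$$

*If $I=(t_0,t_1)$ with $t_0>0$, and $\psi\ge0$ is Lipschitz, then*

$$\int_{\mathcal R(t_1)}\psi(t_1,z)\,dz-\int_{\mathcal R(t_0)}\psi(t_0,z)\,dz\ \ge\int_{I\times Z}\psi\,d\mu+\int_I\!\int fX\psi\,dz\,dt. \tag{5}$$

*Proof.* See Appendix A. ∎

Taking $\psi=1$ gives

$$m(I\times\mathbb R^n)\le V(t_1)-V(t_0). \tag{6}$$

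Inequality (4) detects positions where only some headings are reachable. It says nothing about a box in which some positions are reached with every heading and the others with none. The next lemma shows that such a box also forces growth.

**Lemma 2 (Isoperimetric inequality).** *There is $C_*=C_*(n)\ge1$ such that the following holds with $A=C_*(1+M)$. Let $Q=(t_0,t_0+\tau)\times U$, where $t_0>0$ and $U$ is an open cube of side $\ell=A\tau$. If $a_Q$ is the mean of $g$ over $Q$, then*

$$|Q|\,a_Q(1-a_Q)\le C(A+\ell)\,m(Q). \tag{7}$$

*Proof.* See Appendix B. ∎

### B. Growth of the Volume

The next lemma is the only step that uses the value of $K$.

**Lemma 3 (Initial volume).** *There is $N=N(n)$ such that $V(1)\ge(2+K)^{-N}$.*

*Proof.* See Appendix C. ∎

**Lemma 4 (Volume growth).** *For every $\lambda\ge1$, we have $V(t)\ge\lambda^n$ whenever*

$$t\ge t_*:=C(1+M)\big(\log(2+K)+\lambda\big).$$

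*Proof.* See Appendix D. ∎

### C. Growth Near a Moving Point

A large reachable set could still be swept away from the goal. To exclude this, let $\sigma(s)=1/(1+\exp(-s))$, and define the probability density

$$\zeta(x)=\prod_{i=1}^n\varepsilon\,\sigma'(\varepsilon x_i).$$

It satisfies $|\nabla\zeta|\le C\varepsilon\zeta$ and $|\nabla^2\zeta|\le C\varepsilon^2\zeta$.

**Lemma 5 (Growth of the odds).** *Let $0\le\rho<1$. There are positive constants $C_2,C_3,c_2,c_3$, depending only on $n,M,\rho$, with the following property. Let $\lambda\ge1$, $\tau=C_2\lambda$, $\varepsilon=c_2/\lambda$, $t_0>0$ and $y,v\in\mathbb R^n$. Suppose that $|\langle w\rangle_Q-v|\le\rho$ for every $\lambda$-cube in the $C_3\lambda$-neighborhood of*

$$\{(t,x):\ t_0\le t\le t_0+\tau,\ |x-x_0|\le(1+M)t\}. \tag{8}$$

*Then $p(t)=\int_{\mathcal R(t)}\zeta(x-y-tv)\,dz$ satisfies*

$$\frac{p(t_0+\tau)}{1-p(t_0+\tau)}\ \ge\ (1+c_3)\,\frac{p(t_0)}{1-p(t_0)}. \tag{9}$$

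*Proof.* See Appendix E. ∎

Note that $p<1$, since $\mathcal R(t)$ is bounded.

## V. Theoretical Properties

We first prove Theorem 1, then derive full reachability and the time costs, and finally prove the lower bounds.

### A. Reachability at a Prescribed Time

*Proof of Theorem 1.* Let $\mathcal R^-(t)$ be the set of poses at time $T-t$ from which the goal is reached at time $T$. If $(x,e)$ solves (1), then $(x(T-t),-e(T-t))$ solves (1) for the current $-w(T-t,x)$. Hence all the lemmas also apply to $\mathcal R^-$. It suffices to show that $\mathcal R(T/2)$ meets $\mathcal R^-(T/2)$.

Take the constants of Lemma 5 for the drift bound $(1+\rho)/2$. We may assume $t_*\ge\lambda$ in Lemma 4. Choose $t_1\in[t_*,t_*+\tau)$ so that $T/2-t_1$ is a multiple of $\tau$, and put $d=(1+M)t_1$. Then

$$\lambda\le d\le C(1+M)^2\log(2+K)+C'\lambda.$$

Let $C_4=C_4(n,M,\rho)$ be a large constant, to be fixed below. With suitable $C_0$ and $C_1$, condition (2) implies

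$$T\ge\frac{16d}{1-\rho}+C_4\lambda. \tag{10}$$

*Choice of the moving point.* The set $\mathcal R(t_1)$ has volume at least $\lambda^n$, and its positions lie within distance $d$ of $x_0$. Cover that region by $C(d/\lambda)^n$ balls of radius $\lambda$. We obtain $y_+$ with $|y_+-x_0|\le d$ such that the part of $\mathcal R(t_1)$ over $B(y_+,\lambda)$ has volume at least $c\lambda^n(\lambda/d)^n$. Choose $y_-$ in the same way for $\mathcal R^-(t_1)$, with $|y_--x_f|\le d$. Set

$$\bar v=\frac{x_f-x_0}{T},\qquad v=\frac{y_--y_+}{T-2t_1},\qquad y(t)=y_++(t-t_1)v.$$

By (3), $|\bar v|\le1+M$. Therefore

$$|v-\bar v|\le\frac{2d+2t_1|\bar v|}{T-2t_1}\le\frac{8d}{T}\le\frac{1-\rho}{2}.$$

Thus $|\langle w\rangle_Q-v|\le(1+\rho)/2$ for all the cubes in (3).

Up to time $T/2$, the sets (8) for the forward and backward problems lie within distance $\frac32(M+2)T$ of $(0,x_0)$. If $C_4\ge C_3$, their $C_3\lambda$-neighborhoods lie in the ball specified in the theorem. So Lemma 5 applies to both

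$$p_+(t)=\int_{\mathcal R(t)}\zeta(x-y(t))\,dz\qquad\text{and}\qquad p_-(t)=\int_{\mathcal R^-(t)}\zeta(x-y(T-t))\,dz.$$

*Meeting of the two sets.* Since $\zeta\ge c'\lambda^{-n}$ on $B(0,\lambda)$, we have $p_\pm(t_1)\ge c'(\lambda/d)^n$. Apply (9) on each of the

$$j=\frac{T/2-t_1}{\tau}\ \ge\ \frac{T}{4\tau}\ \ge\ \frac{4d/\lambda+C_4/4}{C_2}$$

intervals between $t_1$ and $T/2$. The resulting odds are at least $c'(\lambda/d)^n(1+c_3)^j$. An exponential in $d/\lambda$ dominates $(d/\lambda)^n$. Hence we can fix $C_4$ so that this quantity exceeds $1$ for all $d\ge\lambda$.

It follows that $p_+(T/2)>1/2$ and $p_-(T/2)>1/2$. These two numbers are the masses of $\mathcal R(T/2)$ and $\mathcal R^-(T/2)$ under the same probability measure. The sets therefore intersect, and we concatenate the two paths at a common pose. ∎

### B. Full Reachability and Time Costs

**Corollary 1 (Full reachability).** *Let $w$ be $K$-Lipschitz and satisfy (H1) and (H2). Suppose that, for some $\lambda\ge1$, we have $|\langle w\rangle_Q|\le\Delta<1$ on all $\lambda$-cubes. Let $a>1/(1-\Delta)$. Then every goal pose is reachable from every start pose at every time*

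$$T\ge\max\Big\{a|x_f-x_0|,\ \ \frac{C_0(1+M)^2}{1-\Delta-1/a}\log(2+K)+C_1\lambda\Big\},$$

*where $C_1=C_1(n,M,\Delta+1/a)$.*

*Proof.* Condition (3) holds with $\rho=\Delta+1/a<1$. ∎

**Remark 3.** Against a constant current of speed $\Delta$, travel upstream takes time at least $|x_f-x_0|/(1-\Delta)$, and it is impossible if $\Delta\ge1$. So the threshold $\Delta<1$ and the leading factor are both optimal.

Random currents need not have uniformly small averages. The next corollary covers them.

**Corollary 2 (Currents with a mean).** *Let $w$ be $K$-Lipschitz and satisfy (H1) and (H2). Suppose that $w(st,sx)$ converges weak-$*$ in $L^\infty$ to a constant $w_0$ as $s\to\infty$. Fix the start pose.*

*(a) For each $\rho<1$ and all sufficiently large $T$, the set $\mathcal R(T)$ contains every pose with $|x_f-x_0-Tw_0|\le\rho T$.*

*(b) If $|w_0|<1$, every goal pose is reachable. If also $n=2$, its minimum time is at most $(1+o(1))T_{4\pi}$ as $|x_f|\to\infty$. Here $T_{4\pi}$ is the time of the $4\pi$-arc path of [5] in the constant current $w_0$.*

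*Proof.* (a) Put $\rho'=(1+\rho)/2$ and $\lambda=T/(2C_1(n,M,\rho'))$. For large $T$, we have $\lambda\ge1$, and (2) holds with $\rho'$. After division by $T$, the cubes in (3) have a fixed size and lie in a fixed bounded set. The indicators of all such cubes form a compact subset of $L^1$. Hence their averages converge to $w_0$ uniformly, and (3) holds with $\rho'$ for large $T$.

(b) Reachability follows from (a), by taking $|w_0|<\rho<1$ and $T$ large. For the time bound, let $T_0$ be the positive solution of $|x_f-x_0-T_0w_0|=T_0$. Then $T_0\ge|x_f-x_0|/2$. Every path to $x_f$ in the constant current takes time at least $T_0$, so $T_0\le T_{4\pi}$. For $\eta>0$ and $T=(1+\eta)T_0$,

$$|x_f-x_0-Tw_0|\le\frac{1+\eta|w_0|}{1+\eta}\,T.$$

Apply (a) with this ratio as $\rho$. Since $\eta$ is arbitrary, the bound follows. ∎

**Remark 4.** Suppose that a bounded random current is stationary and ergodic under space-time translations. By the ergodic theorem [21, Chapter 7], the convergence assumed in Corollary 2 holds almost surely, with $w_0=\mathbb E\,w$. No mixing assumption is needed.

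### C. Lower Bounds

**Theorem 2 (Necessity of the delay).** *Let $n=2$, and let the vehicle start at the origin with any heading.*

*(a) Let $M>1$ and $K\ge2M$. There is a steady $K$-Lipschitz current, satisfying (H1) and (H2) and supported in the closed disc of radius $2$, in which every admissible path needs time at least*

$$(M-1)\log\frac{2(M-1)K}{M^2} \tag{11}$$

*to reach the unit circle. If the path consists of $L$, $S$ and $R$ segments of any lengths, their number is at least*

$$\frac{\log(d_0K/M)}{\log\big(3(M+1)/(M-1)\big)},\qquad d_0=\min\{1,M-1\}. \tag{12}$$

*(b) Let $M\ge4$, $0<\rho<1$ and $\lambda^2\ge4\pi M/\rho$. For all sufficiently large $K$, there is a $K$-Lipschitz current satisfying (H1), (H2) and $|\langle w\rangle_Q|\le\rho$ on all $\lambda$-cubes, with the following property. No admissible path is at the origin at the time*

$$T=c_0\,\frac{M^2}{1-\rho}\,\log K,$$

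*and none reaches $(-2,0)$ by that time. Here $c_0>0$ is an absolute constant.*

*Proof.* (a) Let $J$ be the rotation by $\pi/2$, and let $r_0=M/K$. Define

$$w(x)=s(|x|)\frac{Jx}{|x|},\qquad s(r)=M\min\{r/r_0,\ 1,\ (2-r)_+\}.$$

This field is incompressible. Its gradient has singular values $|s'|$ and $s/r$, both at most $K$. Consider

$$H(x,e)=\frac{Mr_0}{2}+\int_0^{|x|}s(r)\,dr-x\cdot Je.$$

For $|x|\le1$,

$$(M-1)|x|\le H\le(M+1)(|x|+r_0). \tag{13}$$

Along a path with $\dot e=uJe$, the terms containing $s$ cancel, and

$$\dot H=u\,x\cdot e=u\,\frac{d}{dt}\frac{|x|^2}{2}. \tag{14}$$

Hence $\dot H\le H/(M-1)$ in the unit disc. Initially $H=Mr_0/2$, whereas $H\ge M-1$ on the unit circle. This gives (11).

On a segment with constant $u$, the quantity $H-u|x|^2/2$ is conserved, by (14). While $|x|\le d_0$, (13) shows that it lies between $(M-1)|x|/2$ and $(M+2)(|x|+r_0)$. So, until $|x|$ reaches $d_0$, each segment multiplies $|x|+r_0$ by at most $3(M+1)/(M-1)$. This gives (12).

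(b) Fix a smooth incompressible field $w^\circ$ that is supported in the disc of radius $2$ and equals $(1,0)$ on the unit disc. Put $\beta=\sup|w^\circ|$ and $\nu=M/(2\beta)$. Let $w^\bullet$ be the vortex of part (a) with parameters $M/2$ and $K/2$, and let $t_e$ be its bound (11). For large $K$, we have $t_e\ge(M/8)\log K$. Define

$$w(t,x)=\begin{cases}(w^\bullet+\nu w^\circ)\big(x-(\nu t,0)\big),&0\le t\le t_e,\\(\rho,0),&\text{otherwise.}\end{cases}$$

This current is bounded by $M$, and it is $K$-Lipschitz for large $K$. At each time, its averages over squares of side $\lambda$ have norm at most $\rho$.

In the frame moving with velocity $(\nu,0)$, the current equals $w^\bullet$ on the unit disc until time $t_e$. By (a), the first coordinate of the position satisfies

$$x_1(t)\ge\nu t-1\quad(t\le t_e),\qquad x_1(t)\ge\nu t_e-1-(1-\rho)(t-t_e)\quad(t\ge t_e).$$

Since $\nu t_e\ge M^2\log K/(16\beta)$, both claims hold for large $K$ with $c_0=1/(32\beta)$. ∎

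## VI. Results and Discussion

### A. Comparison with Fixed Path Types

The vortex of Theorem 2(a) has compact support, so Corollary 1 applies to it with a large $\lambda$. Every pose is therefore reachable. However, the bound (12) tends to infinity with $K$. Thus, for any $M>1$, no fixed number of segments suffices for all currents covered by Corollary 1. This rules out the six Dubins path types, as well as $LSL$ and $RSR$ paths with arcs of any length.

### B. Comparison with a Freely Turning Swimmer

Every path of (1) is available to the swimmer of [11]. Corollary 1 shows that the turning constraint does not change the worst-case leading time cost. The difference lies in the delay, which is independent of $K$ in [11]. For a planar Dubins vehicle with $M\ge4$, take $x_f=x_0$ in Theorem 1 and let $K\to\infty$ in Theorem 2(b). The best possible coefficient of $\log K$ in (2) is then of order $M^2/(1-\rho)$.

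The two factors of $M$ have different origins. A vortex can hold the vehicle for a time of order $M\log K$, and it can carry the vehicle at a speed of order $M$ during that time.

### C. Effect of Tides and Eddies

*Example:* Let $\lambda\ge1$ and $|w_0|<1$, and take

$$w(t,x)=w_0+b\cos(2\pi t/\lambda)+J\nabla\Psi(t,x),\qquad b\in\mathbb R^2.$$

Suppose that $\Psi$ has period $\lambda$ in each spatial variable and has bounded first and second spatial derivatives. Every $\lambda$-cube average of $w$ equals $w_0$. So Corollary 1 applies for any strength of the tide $b$ and of the eddies $J\nabla\Psi$. The spatial average at a single instant may far exceed the vehicle speed.

## VII. Summary and Future Work

### A. Summary

In a bounded, incompressible, spatially Lipschitz current, a Dubins vehicle has full reachability whenever the space-time averages at some scale are uniformly slower than the vehicle. It can also arrive at any sufficiently late prescribed time. The guaranteed time has an optimal leading term and a logarithmic delay. In the plane, this delay is unavoidable for every speed bound above the vehicle speed.

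### B. Future Work

Three problems remain open here: 1) an upper bound on the number of arcs, to be compared with (12), 2) a fast algorithm that finds a path meeting the bound (2), and 3) vehicles whose heading is also rotated by the current.

## Appendix

### A. Proof of Lemma 1

Fix a turn $\Omega$. Let $\Phi_t$ be its flow from time $0$, and put $Y_\Omega=(\Omega e)\cdot\nabla_e$. By Remark 2, the function $t\mapsto f(t,\Phi_tz)$ is nondecreasing. For smooth $\psi\ge0$ with compact support in $(0,\infty)\times Z$, volume preservation gives

$$\iint f\,(X+Y_\Omega)\psi\,dz\,dt=\iint f(t,\Phi_tz)\,\frac{d}{dt}\psi(t,\Phi_tz)\,dt\,dz\le0.$$

The vector fields are divergence-free, so $(X+Y_\Omega)f\ge0$ as a distribution. The same holds for $-\Omega$. Thus $\mu=Xf$ is a nonnegative Radon measure, and $|Y_\Omega f|\le\mu$.

Consequently, for every open space-time set $O$ and $0\le s\le\pi$,

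$$\int_O\int\big|f(t,x,\exp(s\Omega)e)-f(t,x,e)\big|\,de\,dx\,dt\le s\,|Y_\Omega f|(O\times\mathbb S^{n-1})\le\pi\,m(O).$$

Every rotation has the form $\exp(s\Omega)$ for some turn $\Omega$ and some $s\in[0,\pi]$. Averaging over all rotations proves the inequality in (4). The equality holds because $f$ takes only the values $0$ and $1$.

By mollification, the identity $\int\psi\,d\mu=-\iint fX\psi$ extends to compactly supported Lipschitz functions. To prove (5), put $E(t)=\int_{\mathcal R(t)}\psi(t,z)\,dz$. Let $\eta_j$ be the trapezoidal function that vanishes outside $I$ and equals $1$ on $[t_0+1/j,t_1-1/j]$. The reachable sets are bounded, so we can test with $\eta_j\psi$:

$$\int\eta_j\psi\,d\mu+\iint\eta_jfX\psi=j\int_{t_1-1/j}^{t_1}E\,dt-j\int_{t_0}^{t_0+1/j}E\,dt.$$

By Remark 2, $E(t)\le E(t')+O(t'-t)$ for $t_0\le t\le t'\le t_1$. Letting $j\to\infty$ gives (5). ∎

### B. Proof of Lemma 2

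We use two standard facts on the unit cube of $\mathbb R^{1+n}$.

- *Divergence equation* [19]. If $F\in L^2$ has mean zero, there is a field $\Phi^0\in W_0^{1,2}$ with $\operatorname{div}\Phi^0=F$ and $\|\nabla\Phi^0\|_2\le C\|F\|_2$.
- *Lipschitz truncation* [20]. For $\Phi^0\in W_0^{1,2}$ and $\Gamma>0$, there is a $C\Gamma$-Lipschitz field $\Phi$, vanishing on the boundary, with $|\{\Phi\ne\Phi^0\}|\le C\Gamma^{-2}\|\nabla\Phi^0\|_2^2$.

**Step 1: A bounded test field.** Suppose that $F$ has mean zero and $|F|\le1$. Take $\Phi^0$ and $\Phi$ as above. Their gradients agree almost everywhere outside $E=\{\Phi\ne\Phi^0\}$. Therefore

$$\|\nabla\Phi-\nabla\Phi^0\|_1\le|E|^{1/2}\|\nabla\Phi^0\|_2+C\Gamma|E|\le C\Gamma^{-1}\|F\|_2^2,$$

and $\|\nabla\Phi\|_2\le\|\nabla\Phi^0\|_2+C\Gamma|E|^{1/2}\le C\|F\|_2$. Choosing $\Gamma$ large in terms of $n$, we obtain

$$\int F\operatorname{div}\Phi\ge\frac12\int F^2,\qquad|\Phi|+|\nabla\Phi|\le C,\qquad\|\nabla\Phi\|_2\le C\|F\|_2. \tag{15}$$

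**Step 2: Rescaling.** Apply (15) to $F=g-a_Q$, after mapping $Q$ to the unit cube. Multiply the time component of $\Phi$ by $\tau$ and the spatial components by $\ell$. This gives a scalar $\varphi_0$ and a field $\varphi$ on $Q$, both vanishing on $\partial Q$, such that

$$\int_QF(\partial_t\varphi_0+\operatorname{div}\varphi)\ge\frac12\int_QF^2,\qquad\|\nabla_x\varphi_0\|_{L^2(Q)}\le\frac CA\|F\|_{L^2(Q)}. \tag{16}$$

They also satisfy

$$|\varphi_0|+|\varphi|\le C\ell,\qquad|\nabla_{t,x}\varphi_0|+|\nabla_x\varphi|\le C,\qquad|\partial_t\varphi|\le CA.$$

**Step 3: Testing the balance law.** Put $\psi=\varphi_0+n\,e\cdot\varphi$, extended by zero. Then $|\psi|\le C\ell$ and $|X\psi|\le CA$. Since $\int e\,de=0$ and $n\int e\otimes e\,de=\mathrm{Id}$,

$$\int X\psi\,de=\partial_t\varphi_0+\operatorname{div}\varphi+w\cdot\nabla_x\varphi_0.$$

By (H2), the right side has integral zero over $Q$. Substituting $f=a_Q+F+(f-g)$ into $\int\psi\,d\mu=-\iint fX\psi$ therefore gives

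$$\int_QF(\partial_t\varphi_0+\operatorname{div}\varphi)=-\int_QF\,w\cdot\nabla_x\varphi_0-\int_Q\int(f-g)X\psi\,de-\int\psi\,d\mu.$$

By (16) and (4),

$$\frac12\int_QF^2\le\frac{CM}{A}\int_QF^2+C(A+\ell)\,m(Q).$$

Choose $C_*$ so that $CM/A\le1/4$, and absorb the first term on the right. Finally,

$$|Q|\,a_Q(1-a_Q)=\int_QF^2+\int_Qg(1-g),$$

and the last integral is at most $\pi m(Q)/2$ by (4). This proves (7). ∎

### C. Proof of Lemma 3

Put $k=2+K$, and let $0<\delta\le1/k$ be chosen later. Write $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$, with $e_0=(1,0)$. Let $\bar x(t)$ be the path with constant heading $e_0$, and put

$$\tilde w(t,\xi)=w(t,\bar x(t)+\xi)-w(t,\bar x(t)).$$

All points used below lie in $B(x_0,M+2)$. Constants in $O(\cdot)$ depend only on $n$.

**Step 1: Short paths.** Let $Y:[0,1]\to\mathbb R^{n-1}$ be smooth, with $Y(0)=Y'(0)=0$ and $|Y''|\le1/2$. The heading

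$$e(\delta s)=\Big(\sqrt{1-\delta^2|Y'(s)|^2},\ \delta Y'(s)\Big)$$

satisfies $|\dot e|\le1$. The displacement $\xi=x-\bar x$ solves $\dot\xi=e-e_0+\tilde w(t,\xi)$. Grönwall's inequality gives $\xi=O(\delta^2)$, and integrating the equation again gives

$$\xi(\delta s)=(0,\delta^2Y(s))+O(k\delta^3). \tag{17}$$

For $|y|\le1$, define $\beta(s,y)=\delta^{-2}\tilde w_1\big(\delta s,(0,\delta^2y)\big)$. This function is $k$-Lipschitz in $y$. Put

$$\mathcal J(Y)=\int_0^1\Big(\beta(s,Y(s))-\tfrac12|Y'(s)|^2\Big)ds.$$

Substituting (17) into the equation for $\xi_1$ shows that the rescaled endpoint satisfies

$$\mathcal E(Y):=\big(\delta^{-3}\xi_1(\delta),\ \delta^{-2}\xi_\perp(\delta),\ \delta^{-1}e_\perp(\delta)\big)=\big(\mathcal J(Y),\,Y(1),\,Y'(1)\big)+O(k^2\delta). \tag{18}$$

**Step 2: Two different values of $\mathcal J$.** In this step, all functions $Y$ point along one fixed axis of $\mathbb R^{n-1}$, and we treat them as scalars.

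Fix a smooth function $P$, supported in $(0,1)$, that equals $1$ on $[1/3,2/3]$. Put $\gamma_0=1/(8\|P''\|_\infty)$. Fix a nonzero smooth function $\Psi_0$, supported in $(0,1)$, with $|\Psi_0''|\le1/8$. For $0<h\le1/3$, let $\Psi(s)=h^2\Psi_0((s-1/3)/h)$. For $0\le\gamma\le\gamma_0$,

$$\begin{aligned}&\mathcal J(\gamma P+\Psi)+\mathcal J(\gamma P-\Psi)-2\mathcal J(\gamma P)\\&\qquad=-\int\Psi'^2\,ds+\int\big[\beta(s,\gamma+\Psi)+\beta(s,\gamma-\Psi)-2\beta(s,\gamma)\big]ds.\end{aligned} \tag{19}$$

For any $k$-Lipschitz function $b$ of one variable,

$$\int_0^{\gamma_0}\big[b(\gamma+y)+b(\gamma-y)-2b(\gamma)\big]d\gamma=\int_0^y\big[b(\gamma_0+r)-b(\gamma_0-r)-b(r)+b(-r)\big]dr,$$

and the right side has absolute value at most $2ky^2$. So the average of (19) over $\gamma$ is at most $-ch^3+Ckh^5$.

Take $h=c/k$ with $c$ small. For some $\gamma$, two of the three values of $\mathcal J$ in (19) differ by at least a constant times $k^{-3}$. We thus obtain $Y_0$ and $Y_1$, supported in $(0,1)$, with $|Y_i''|\le1/4$ and

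$$\mathcal J(Y_1)-\mathcal J(Y_0)\ge8\eta,\qquad\eta=ck^{-3}.$$

The number $\eta$ does not depend on $\delta$.

**Step 3: A reachable box.** Let $\kappa=c\eta/k$. For $r\in[0,1]$ and $\alpha,\alpha'\in[-\kappa,\kappa]^{n-1}$, consider

$$Y(s)=(1-r)Y_0(s)+rY_1(s)+\alpha(3s^2-2s^3)+\alpha'(s^3-s^2).$$

Then $(Y(1),Y'(1))=(\alpha,\alpha')$. If the constant in $\kappa$ is small, then $\kappa\le\eta$ and $|Y''|\le1/2$, and the two polynomial terms change $\mathcal J$ by at most $Ck\kappa\le\eta$. Choose $\delta=c\kappa/k^2$, so that the error in (18) is at most $\kappa/4$.

The Poincaré–Miranda theorem states that a continuous map of a box has a zero if its $i$-th component is nonpositive on one $i$-th face and nonnegative on the opposite face, for every $i$. Apply it to $\mathcal E(Y)$ minus a target point, as a function of $(r,\alpha,\alpha')$. It shows that the image of $\mathcal E$ contains

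$$[\mathcal J(Y_0)+2\eta,\ \mathcal J(Y_1)-2\eta]\times[-\kappa/2,\kappa/2]^{2n-2}. \tag{20}$$

This remains true for any continuous endpoint map whose error in (18) is at most $\kappa/2$.

**Step 4: Planar paths with finitely many arcs.** If $n=2$, divide $[0,\delta]$ into $j$ equal intervals. On each interval, replace the heading by an $L$ arc followed by an $R$ arc with the same total change of angle. The new heading depends continuously on $(r,\alpha,\alpha')$. As $j\to\infty$, it converges to the old heading, uniformly in time and in these parameters. By Grönwall's inequality, the error in (18) is at most $\kappa/2$ for large $j$. Hence (20) is also covered by these paths.

Undoing the scaling in (18), we find

$$V(1)\ge V(\delta)\ge c\,\delta^3\eta\,(\delta^2\kappa)^{n-1}(\delta\kappa)^{n-1}\ge k^{-N}$$

for some $N=N(n)$, since $k\ge2$. ∎

### D. Proof of Lemma 4

Suppose that $t\ge1$ and $V(t)\ge\nu>0$. Put $\ell=(4\nu)^{1/n}$ and $\tau=\ell/A$. Consider an interval $(s,s+\tau)$ with $s\ge t$ and $V(s+\tau)\le2\nu$. Tile the corresponding slab by boxes $Q$ as in Lemma 2.

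Each box has $a_Q\le2\nu/\ell^n=1/2$. Hence (7) gives $\int_Qg\le C(A+\ell)m(Q)$. Summing over the boxes and using (6), we obtain

$$\tau\nu\le C(A+\ell)\big(V(s+\tau)-V(s)\big).$$

There can be at most $C(A+\ell)/\tau$ consecutive intervals of this kind. Thus

$$V\big(t+C(A+\nu^{1/n})\big)\ge2\nu.$$

Start from $t=1$ and $\nu=(2+K)^{-N}$, as allowed by Lemma 3. The level $\lambda^n$ is reached after at most $C(\log(2+K)+\log\lambda)$ doublings. The terms $\nu^{1/n}$ form a geometric progression with sum at most $C\lambda$. Since $A=C_*(1+M)$, the lemma follows. ∎

### E. Proof of Lemma 5

The hypothesis implies $|v|\le M+1$. Pass to the coordinates $x-y-tv$, and again write $w$ for the current in this frame. It satisfies (H1) and (H2) with the speed bound $2M+1$, and we take $A$ from Lemma 2 for that bound. The $\lambda$-cubes become translates of a parallelepiped $\mathcal P$ of diameter at most $C'\lambda$. The averages of $w$ over the translates covered by the hypothesis have norm at most $\rho$.

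For now, let $\tau\ge\lambda$ and $\ell=A\tau$, and let $\varepsilon>0$ satisfy $\varepsilon\ell\le1$. The constants below do not depend on $\lambda$, $\tau$ or $\varepsilon$. The weight $\zeta$ changes by at most a factor $C$ on any cube of side $2\ell$. Put

$$I=(t_0,t_0+\tau),\qquad D=\int_{I\times\mathbb R^n}\zeta\,dm,\qquad\bar p=\frac1\tau\int_Ip(t)\,dt.$$

**Step 1: Spatial smoothing.** Let $\phi$ be a smooth even probability density supported in $(-\ell/4,\ell/4)^n$, obtained by rescaling a fixed one. Define

$$G=\phi*\Big(\frac1\tau\int_Ig\,dt\Big),\qquad q=\int\zeta G\,dx.$$

Let $Q_x=I\times(x+(-\ell/2,\ell/2)^n)$ and $\vartheta(x)=\min\{a_{Q_x},1-a_{Q_x}\}$. Since $\tau\ge1$, Lemma 2 gives $\vartheta(x)\le C'\ell^{-n}m(Q_x)$. Hence $\int\zeta\vartheta\,dx\le C'D$.

Let $c_x\in\{0,1\}$ be nearest to $a_{Q_x}$. The mean of $|g-c_x|$ over $Q_x$ equals $\vartheta(x)$. Consequently,

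$$|G-c_x|+\ell|\nabla G|\le C\vartheta(x)\quad\text{on }x+(-\ell/4,\ell/4)^n.$$

So the mean of $|g-G|+G(1-G)+\ell|\nabla G|$ over $I\times(x+(-\ell/4,\ell/4)^n)$ is at most $C\vartheta(x)$. Multiplying by $\zeta(x)$ and integrating gives

$$\frac1\tau\int_I\!\int\zeta|g-G|\,dx\,dt+\int\zeta G(1-G)\,dx+\ell\int\zeta|\nabla G|\,dx\le C'D. \tag{21}$$

In one dimension, two independent samples from $\zeta$ lie on opposite sides of $s$ with probability $2\sigma(\varepsilon s)(1-\sigma(\varepsilon s))=2\zeta(s)/\varepsilon$. Applying this one coordinate at a time, we get

$$\int\zeta|G-q|\le\iint\zeta(x)\zeta(x')|G(x)-G(x')|\,dx\,dx'\le\frac C\varepsilon\int\zeta|\nabla G|\le\frac{C'D}{\varepsilon\ell}. \tag{22}$$

Now $q(1-q)=\int\zeta G(1-G)+\int\zeta(G-q)^2$, and $|\bar p-q|\le C'D$ by (21). Therefore

$$\bar p(1-\bar p)\le\frac{C'D}{\varepsilon\ell}. \tag{23}$$

**Step 2: A weight on the headings.** Put $W=\tau^{-1}\int_Iw\,dt$. The value $(W*\phi)(x)$ is an average of $w$ against the kernel $\tau^{-1}\mathbf 1_I(t)\phi(x-\cdot)$. Translating this kernel by a space-time vector $h$ changes it by at most $C|h|/\tau$ in $L^1$. Averaging over $h\in\mathcal P$, with $0\in\mathcal P$, shows that

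$$|W*\phi|\le\rho+C'\lambda/\tau$$

at all reachable positions in the closed slab. The cubes used here lie within distance $C'\tau$ of the set (8).

Fix a Lipschitz function $\chi\ge0$ on $[0,1]$, depending only on $\rho$, such that

$$\chi(0)=\chi(1)=0,\qquad\int_0^1\chi=1,\qquad\rho\max\chi<\frac{1+\rho}2.$$

Define

$$b(t,x)=-\chi\Big(\frac{t-t_0}{\tau}\Big)(W*\phi)(x).$$

Then $\operatorname{div}b=0$, $|b|\le C'$ and $|\nabla_{t,x}b|\le C'/\tau$. If $\tau/\lambda$ is large enough, then $|b|\le(1+\rho)/2$ on the support of $g$ in the closed slab.

For $|b|<1$, the Poisson kernel $\Pi(b,e)=(1-|b|^2)/|e-b|^n$ reproduces harmonic functions. In particular,

$$\int\Pi(b,e)\,de=1,\qquad\int e\,\Pi(b,e)\,de=b.$$

For $|b|\le(1+\rho)/2$, it also satisfies $\Pi\ge c'$ and $\Pi+|\nabla_b\Pi|\le C'$.

Take $\psi=\zeta(x)\Pi(b(t,x),e)$, cut off outside a neighborhood of the support of $g$. On that support, $\psi\ge c'\zeta$, and $\psi=\zeta$ at both ends of $I$. There we also have

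$$|X\psi|\le\frac{C'}{\tau}\zeta,\qquad\int X\psi\,de=w\cdot\nabla\zeta+\operatorname{div}(\zeta b)=(w+b)\cdot\nabla\zeta.$$

Write $f=g+(f-g)$ in (5) and use (4). This gives

$$p(t_0+\tau)-p(t_0)\ge\Big(c'-\frac{C'}\tau\Big)D+\int_I\!\int g\,(w+b)\cdot\nabla\zeta\,dx\,dt. \tag{24}$$

**Step 3: The remaining flux.** By (21), replacing $g$ by $G$ in the last integral changes it by at most $C'\varepsilon\tau D$. Next,

$$\int_I(w+b)\,dt=\tau(W-W*\phi).$$

This field is bounded and divergence-free, so its integral against $\nabla\zeta$ vanishes. We may therefore replace $G$ by $G-q$. With $\Xi=(G-q)\nabla\zeta$, the integral becomes

$$\tau\int(W-W*\phi)\cdot\Xi\,dx=\tau\int W\cdot(\Xi-\Xi*\phi)\,dx.$$

By (21) and (22), its absolute value is at most

$$C'\tau\ell\,\|\nabla\Xi\|_1\le C'\tau\ell\Big(\varepsilon\int\zeta|\nabla G|+\varepsilon^2\int\zeta|G-q|\Big)\le C'\varepsilon\tau D.$$

Hence (24) yields

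$$p(t_0+\tau)-p(t_0)\ge\Big(c'-\frac{C'}\tau-C'\varepsilon\tau\Big)D.$$

Choose $\tau=C_2\lambda$ with $C_2$ large, and take $C_3$ large enough to cover the cubes used in Step 2. Then choose $\varepsilon=c_2/\lambda$ with $c_2$ small. The bracket is now at least a positive constant, and $\varepsilon\ell=AC_2c_2$ does not depend on $\lambda$. By (23),

$$p(t_0+\tau)-p(t_0)\ge c'\,\bar p(1-\bar p). \tag{25}$$

**Step 4: The odds.** During $I$, a turn moves positions by at most $\ell$, so it changes $\zeta$ by at most a factor $C$. By Remark 2, it carries $\mathcal R(t_0)$ into $\mathcal R(t)$ for $t\in I$. Its inverse carries the complement of $\mathcal R(t_0+\tau)$ into the complement of $\mathcal R(t)$. Thus

$$\bar p\ge c\,p(t_0),\qquad1-\bar p\ge c\,\big(1-p(t_0+\tau)\big).$$

Write $p_0=p(t_0)$ and $p_1=p(t_0+\tau)$. By (25),

$$p_1(1-p_0)-p_0(1-p_1)=p_1-p_0\ge c_3\,p_0(1-p_1).$$

Dividing by $(1-p_0)(1-p_1)$ gives (9). ∎

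## References

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[2] T. G. McGee, S. Spry, and J. K. Hedrick, "Optimal path planning in a constant wind with a bounded turning rate," in *AIAA Guidance, Navigation, and Control Conf.*, 2005.

[3] L. Techy and C. A. Woolsey, "Minimum-time path planning for unmanned aerial vehicles in steady uniform winds," *J. Guid. Control Dyn.*, vol. 32, 2009.

[4] E. Bakolas and P. Tsiotras, "Optimal synthesis of the Zermelo–Markov–Dubins problem in a constant drift field," *J. Optim. Theory Appl.*, vol. 156, 2013.

[5] K. Mittal, J. Song, S. Gupta, and T. A. Wettergren, "Rapid path planning for Dubins vehicles under environmental currents," *Robot. Auton. Syst.*, vol. 134, 2020. arXiv:1909.04105.

[6] B. Moon, S. Sachdev, J. Yuan, and S. Scherer, "Time-optimal path planning in a constant wind for uncrewed aerial vehicles using Dubins set classification," arXiv:2306.11845.

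[7] F. Wu and Z. Chen, "Closed-form solutions for minimum-time paths of Dubins airplane in steady wind," arXiv:2412.04797.

[8] J.-B. Caillau, S. Maslovskaya, T. Mensch, T. Moulinier, and J.-B. Pomet, "Zermelo-Markov-Dubins problem and extensions in marine navigation," in *IEEE Conf. Decision and Control*, 2019.

[9] T. Lolla, P. F. J. Lermusiaux, M. P. Ueckermann, and P. J. Haley, "Time-optimal path planning in dynamic flows using level set equations: theory and schemes," *Ocean Dyn.*, vol. 64, 2014.

[10] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," *Algebra i Analiz*, vol. 29, 2017.

[11] D. Burago, S. Ivanov, and A. Novikov, "Feeble fish in time-dependent waters and homogenization of the G-equation," *Comm. Pure Appl. Math.*, vol. 73, 2020.

[12] P. Cardaliaguet and P. E. Souganidis, "Homogenization and enhancement of the G-equation in random environments," arXiv:1110.1760.

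[13] W. M. Feldman, "Recovering coercivity for the G-equation in general random media," arXiv:1911.00781.

[14] S. Kryzhevich and E. Stepanov, "The saga of a fish: from a survival guide to closing lemmas," *J. Differential Equations*, vol. 267, 2019.

[15] D. Burago, "When does turbulence strictly help a feeble fish?" arXiv:2612.10915.

[16] S. Kryzhevich and E. Stepanov, "Minimal points and non-holonomic controllability on compact manifolds," arXiv:2509.24084.

[17] D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack, "Variational methods for the kinetic Fokker–Planck equation," *Anal. PDE*, vol. 17, 2024.

[18] W. K. Allard, "An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled," *Proc. Sympos. Pure Math.*, vol. 44, 1986.

[19] M. E. Bogovskiĭ, "Solution of the first boundary value problem for the equation of continuity of an incompressible medium," *Soviet Math. Dokl.*, vol. 20, 1979.

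[20] L. Diening, J. Málek, and M. Steinhauer, "On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications," *ESAIM Control Optim. Calc. Var.*, vol. 14, 2008.

[21] V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.
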